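# Local Calibration: A Short Proof of Uniform Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The local calibration error (LCE) of Luo et al. (2022) compares a classifier's confidence with its accuracy in a kernel neighborhood of an input. Their main theorem states that $\widetilde O(d/\alpha^4\epsilon^2)$ samples suffice to estimate it within $\epsilon$ at all inputs at once, where $d$ is the feature dimension and $\alpha$ is a lower bound on the mass of a neighborhood. We give a shorter proof under the same assumptions. It checks the sign of one family of averages, which removes the separate analysis of numerator and denominator and all perturbation bounds for quotients. Its only probabilistic tools are Markov's inequality and a union bound. It also gives the stronger bound $\widetilde O(d/\alpha\epsilon^2)$, with explicit constants.

## 1 Introduction

A confidence score should be trustworthy for the case at hand. For example, a diagnostic model may be calibrated over a whole hospital and still be overconfident for one kind of patient. Luo et al. (2022) introduced the LCE to expose such failures, and proved that one sample can estimate it at every input simultaneously.

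However, their estimator is a quotient of two random averages, and most of their proof is spent on this quotient. The two averages are controlled separately, the denominator is kept away from zero, and the errors are then carried through the division.

In this work, we postpone the division to the last line. A weighted average of $r$ lies below a threshold $t$ exactly when the weighted sum of $r-t$ is negative. If this sum is negative by a margin, it stays negative when the weights change slightly. It is therefore enough to check two thresholds at each point of a finite cover. Those thresholds then enclose both the estimate and its target at all nearby inputs.

Our contributions are the following. (1) We give a short, self-contained proof of the theorem of Luo et al. (2) With the same argument, we reduce the factor $\alpha^{-4}$ in the sample size to $\alpha^{-1}$, which is the best possible power.

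## 2 Background and Related Work

### 2.1 Local Calibration

Fix a classifier $f:\mathcal X\to\mathcal Y$ with confidence $\hat p:\mathcal X\to[0,1]$, and a kernel $k_\gamma:\mathcal X\times\mathcal X\to[0,1]$ with bandwidth $\gamma>0$. Partition $[0,1]$ into bins, and write $B(p)$ for the bin containing $p$. For a random labeled example $(X,Y)$ and a query point $x\in\mathcal X$, define the residual and the weight

$$
r=\hat p(X)-\mathbb 1[f(X)=Y]\in[-1,1],\qquad
w_x=k_\gamma(X,x)\,\mathbb 1[\hat p(X)\in B(\hat p(x))]\in[0,1].
$$

Let $\mathbb E$ denote expectation, and let $\widehat{\mathbb E}$ denote the average over $n$ independent copies of $(X,Y)$. The signed local calibration error (SLCE) and its estimator are

$$
S(x)=\frac{\mathbb E[rw_x]}{\mathbb E[w_x]},\qquad
\widehat S(x)=\frac{\widehat{\mathbb E}[rw_x]}{\widehat{\mathbb E}[w_x]}.
$$

Both lie in $[-1,1]$ whenever they are defined. The population and empirical LCE are $|S(x)|$ and $|\widehat S(x)|$. (The main text of Luo et al. also defines an unbinned, unnormalized population quantity. Their formal theorem concerns $S$, and so does ours.)

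The closest earlier work is the proof in Appendix D of Luo et al. (2022), which is the only proof of the theorem that we know of. We keep its outer structure: a union bound over a finite cover, followed by Lipschitz continuity of the kernel. Barbera et al. (2026) study a multiclass LCE, but address a different question, namely how large it can be for a locally calibrated model.

### 2.2 Relative Deviation Bounds

Sample sizes inversely proportional to the mass of a neighborhood are familiar when neighborhoods are sets. See Balsubramani et al. (2019) for conditional probabilities and Shabat et al. (2020) for multicalibration. Uniform relative deviation inequalities for real-valued functions appear in Pollard (1995), Bartlett and Lugosi (1999), and Portier (2026). In view of this literature, the rate $\alpha^{-1}$ is to be expected. Our argument obtains it directly and uses none of these results.

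### 2.3 Estimating Equations

Locating an estimator through the sign of a monotone estimating function at two thresholds is a classical idea (Huber, 1964; van der Vaart, 1998, Lemma 5.10). Catoni (2012) combines it with exponential moments to obtain finite-sample bounds. We borrow this idea, together with the standard Bernstein–Chernoff moment computation. What we add is the observation that, for the LCE, one pair of thresholds serves a whole cell of the cover, under both the population and the empirical distribution.

## 3 Estimating the Local Calibration Error

### 3.1 Sample Complexity

**Theorem 1.** (Informal) *Suppose that the kernel is Lipschitz on a bounded $d$-dimensional feature space, and that $\mathbb E[w_x]\ge\alpha$ for all $x$. Then $\widetilde O(d/\alpha\epsilon^2)$ samples ensure, with probability at least $1-\delta$, that the empirical and population LCE differ by at most $\epsilon$ at every input.*

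The notation $\widetilde O$ suppresses logarithmic factors. Since $\alpha<1$, this implies the bound $\widetilde O(d/\alpha^4\epsilon^2)$ of Luo et al. Appendix A gives the precise statement and the complete proof.

### 3.2 Comparison with the Original Proof

| Ingredient | Luo et al. (2022) | This paper |
|---|---|---|
| Concentration | Two Hoeffding bounds, at different accuracies | One one-sided bound, proved directly and used for both signs |
| Lower bound on the empirical denominator | Needed | Not needed; positivity follows at the end |
| Passing from the cover to all inputs | Four averages compared | One pointwise inequality |
| Perturbation bounds for quotients | Three | None |
| Sample size | $\widetilde O(d/\alpha^4\epsilon^2)$ | $\widetilde O(d/\alpha\epsilon^2)$ |

## 4 Conclusion

Uniform estimation of the LCE reduces to showing that finitely many sample averages are negative by a margin. The proof uses nothing about the residual except $|r|\le1$. Replacing $r$ by $\mathbb 1[f(X)=Y]$ therefore shows that the recalibrated confidences of LoRe, the method of Luo et al., converge uniformly to their population values with the same sample size.

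## Appendix A. Formal Statement and Proof of Theorem 1

### A.1 Assumptions and Formal Statement

We use the notation of Section 2.1 and the three assumptions of Luo et al.

**Assumption A** (Lipschitz kernel). For a feature map $\phi:\mathcal X\to\mathbb R^d$ and a function $g:\mathbb R^d\to[0,1]$ that is $L$-Lipschitz in a norm $\|\cdot\|$, we have $k_\gamma(x,x')=g\big((\phi(x)-\phi(x'))/\gamma\big)$.

**Assumption B** (Binning-aware cover). There is a set $\mathcal N\subseteq\mathcal X$ of at most $(C/\rho)^d$ points such that each $x\in\mathcal X$ has some $z\in\mathcal N$ with $\|\phi(x)-\phi(z)\|\le\rho$ and $B(\hat p(x))=B(\hat p(z))$. Here $C>0$ is a constant and $\rho$ is the radius of the cover.

**Assumption C** (Neighborhood mass). For some $\alpha\in(0,1)$, every $x\in\mathcal X$ satisfies $\mathbb E[w_x]\ge\alpha$.

Luo et al. impose Assumption B at every radius. We need it only at $\rho=\alpha\epsilon\gamma/(24L)$. The estimation error never exceeds $2$, so we may take $\epsilon\le2$.

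**Theorem 2.** *Let $\epsilon\in(0,2]$ and $\delta\in(0,1)$. Suppose that Assumptions A, B and C hold, and that*

$$
n\ \ge\ \frac{288}{\alpha\epsilon^2}\left(d\log\frac{24CL}{\alpha\epsilon\gamma}+\log\frac2\delta\right).
$$

*Then, with probability at least $1-\delta$, the estimator $\widehat S(x)$ is defined for every $x\in\mathcal X$, and*

$$
\sup_{x\in\mathcal X}\big|\widehat S(x)-S(x)\big|\le\epsilon .
$$

This contains Theorem 2 of Luo et al. It also gives Theorem 1 above, because $\big||\widehat S(x)|-|S(x)|\big|\le|\widehat S(x)-S(x)|$.

The power $\alpha^{-1}$ cannot be improved. Take $k_\gamma\equiv1$ and two inputs in different bins, one of which has probability $\alpha\le1/2$. The sample misses that input with probability at least $1-n\alpha$, and the estimator is then undefined there. Hence $n\ge(1-\delta)/\alpha$ is necessary.

### A.2 Proof of Theorem 2

Let $\mathcal N$ be the cover of radius $\rho=\alpha\epsilon\gamma/(24L)$. For each $z\in\mathcal N$ and each sign, set

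$$
u_z^\pm=\pm\big(r-S(z)\big)-\frac\epsilon2 .
$$

Then $|u_z^\pm|\le3$. By the definition of $S(z)$ and Assumption C,

$$
\mathbb E[u_z^\pm w_z]=-\frac\epsilon2\,\mathbb E[w_z]\le-\frac{\alpha\epsilon}2. \tag{1}
$$

**Step 1.** We show that the sample keeps a quarter of this margin. Let $\lambda=\epsilon/36$, so that $|\lambda u_z^\pm w_z|\le1$. Since $e^t\le1+t+t^2$ for $|t|\le1$, and $(u_z^\pm w_z)^2\le9w_z$, the equality in (1) gives

$$
\mathbb E\big[e^{\lambda u_z^\pm w_z}\big]
\le1+\Big(9\lambda^2-\frac{\lambda\epsilon}2\Big)\mathbb E[w_z]
=1-\frac{\epsilon^2}{144}\,\mathbb E[w_z]
\le e^{-\alpha\epsilon^2/144}.
$$

By Markov's inequality, independence, and the choice of $n$,

$$
\mathbb P\Big(\widehat{\mathbb E}[u_z^\pm w_z]\ge-\frac{\alpha\epsilon}8\Big)
\le e^{n\lambda\alpha\epsilon/8}\,e^{-n\alpha\epsilon^2/144}
=e^{-n\alpha\epsilon^2/288}
\le\frac{\delta}{2|\mathcal N|}.
$$

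A union bound, together with (1), shows that with probability at least $1-\delta$,

$$
Q[u_z^\pm w_z]<-\frac{\alpha\epsilon}8
\qquad\text{for all } z\in\mathcal N,\text{ both signs, and both } Q\in\{\mathbb E,\widehat{\mathbb E}\}. \tag{2}
$$

**Step 2.** Assume (2). Take any $x\in\mathcal X$, and choose $z\in\mathcal N$ as in Assumption B. The two points share a bin, so Assumption A gives $|w_x-w_z|\le L\rho/\gamma=\alpha\epsilon/24$ pointwise. Hence

$$
u_z^\pm w_x\le u_z^\pm w_z+\frac{\alpha\epsilon}8,
$$

and (2) yields $Q[u_z^\pm w_x]<0$. The two signs together say that

$$
\big|Q[rw_x]-S(z)\,Q[w_x]\big|<\frac\epsilon2\,Q[w_x].
$$

In particular, $Q[w_x]>0$. Dividing by it, for $Q=\mathbb E$ and for $Q=\widehat{\mathbb E}$, shows that $S(x)$ and $\widehat S(x)$ both lie within $\epsilon/2$ of $S(z)$. They therefore lie within $\epsilon$ of each other. $\qquad\blacksquare$
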